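# A SHORT PROOF OF STRONG CONVERGENCE OF A VISCOSITY PROJECTION METHOD FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muangchoo proved that a viscosity version of Tseng's method with adaptive step sizes converges strongly in a real Hilbert space. The hypotheses are that the variational inequality is solvable, that its operator is pseudomonotone, Lipschitz continuous and sequentially weakly continuous, and that the viscosity parameters tend to zero and have divergent sum. We give a short, self-contained proof of this theorem. Weak limits are identified by means of one fixed pair of feasible points, and convergence follows from a single recursion, with no division into cases and no preliminary bound on the iterates. The proof needs pseudomonotonicity and weak continuity only on the feasible set.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15.

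**Keywords:** Variational inequality, pseudomonotone operator, Tseng's method, viscosity approximation, strong convergence.

## 1. Introduction

Let $\mathbb K$ be a nonempty closed convex set in a real Hilbert space $\mathbb E$, with metric projection $P_{\mathbb K}$, and let $\mathcal G:\mathbb E\to\mathbb E$. We study the *variational inequality problem*, which goes back to Stampacchia [11]:

$$\text{Find } x\in\mathbb K \text{ such that } \langle \mathcal G(x),y-x\rangle\ge 0,\quad\forall\,y\in\mathbb K. \tag{VIP}$$

The extragradient method of Korpelevich [6] and Antipin [1] treats this problem with two projections per iteration. Tseng's method [13] uses only one:

$$\begin{cases} v_n=P_{\mathbb K}[u_n-\rho\,\mathcal G(u_n)],\\ u_{n+1}=v_n+\rho\,[\mathcal G(u_n)-\mathcal G(v_n)].\end{cases}\tag{1.1}$$

For solvable problems with a pseudomonotone, Lipschitz and sequentially weakly continuous operator, and for suitable step sizes, weak convergence of these two methods was proved by Vuong [14] and by Boţ, Csetnek and Vuong [3], respectively. In the same setting, Muangchoo [9, Theorem 3.4] obtained strong convergence by combining (1.1) with adaptive step sizes and Moudafi's viscosity step [8]. Tan and Qin [12] analyzed a closely related inertial method.

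The proofs in [9, 12] have two long parts, and we replace both.

**Weak limits are solutions.** In [3, 9, 12], a test point is perturbed by vectors of the form $\epsilon_k\mathcal G(x_k)/\|\mathcal G(x_k)\|^2$ along a specially chosen subsequence of iterates. One must treat the zeros of $\mathcal G$ separately, show that the perturbations vanish, and then apply Minty's lemma. The perturbed points may leave $\mathbb K$, so pseudomonotonicity is assumed on all of $\mathbb E$. Lemma 3.3 below uses two fixed points of $\mathbb K$ and one passage to the limit.

**Convergence in norm.** Both [9] and [12] first bound the iterates and then derive two further recursions. The proof in [9] continues in two cases, using lemmas of Xu [16] and Maingé [7]. The proof in [12] leaves this step to a lemma of Saejung and Yotkaew [10]. We use one recursion and none of these lemmas. At the indices where its error term is positive, the recursion itself bounds both the iterate and the residual.

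Several ingredients are known, although we prove them all here. Lemmas 3.1 and 3.2 are the usual estimates for Tseng's method [3, 9, 13]. Lemma 2.1 comes from Minty's line segment argument (see [5] for pseudomonotone operators). Its use in Lemma 3.3 is akin to the classical proof that monotone hemicontinuous operators are pseudomonotone in the sense of Brezis [4]. The splitting of $u_{n+1}-u^*$ in Theorem 3.4 is standard (see [12]), and the closing product estimate is the one behind Xu's lemma [16]. Placing the scaled residual inside the error term is also an existing device, which we attribute from memory to work on proximal-gradient and split problems such as [15, 17]. Our contribution is the direct proof of Lemma 3.3 and the arrangement of the recursion that makes a separate boundedness proof unnecessary.

Section 2 lists the assumptions and proves a separation lemma. Section 3 gives the algorithm and the convergence proof. Section 4 illustrates the hypotheses with an example.

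## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and assume the following throughout.

- **(B1)** The solution set $\Omega$ of (VIP) is nonempty.
- **(B2)** $\mathcal G$ is *pseudomonotone on* $\mathbb K$: for $x,y\in\mathbb K$,
$$\langle\mathcal G(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\mathcal G(y),y-x\rangle\ge0.$$
- **(B3)** $\mathcal G$ is *Lipschitz continuous* on $\mathbb E$ with constant $L>0$.
- **(B4)** $\mathcal G$ is *sequentially weakly continuous on* $\mathbb K$: if $x_n\in\mathbb K$ and $x_n\rightharpoonup x$, then $\mathcal G(x_n)\rightharpoonup\mathcal G(x)$.

In [9], conditions (B2) and (B4) are stated on all of $\mathbb E$, so the hypotheses there imply ours.

We use Banach's contraction principle and the following textbook facts [2]. Bounded sequences in $\mathbb E$ have weakly convergent subsequences, and weakly convergent sequences are bounded. A nonempty closed convex set $C$ is weakly closed, its projection $P_C$ is nonexpansive, and

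$$\langle x-P_C(x),\,y-P_C(x)\rangle\le0,\quad\forall\,x\in\mathbb E,\ y\in C.\tag{2.1}$$

**Lemma 2.1.** *For each $x\in\mathbb K\setminus\Omega$ there are $y,z\in\mathbb K$ such that*

$$\langle\mathcal G(z),x-z\rangle>0\quad\text{and}\quad\langle\mathcal G(x),y-z\rangle<0.\tag{2.2}$$

*Moreover, $\Omega$ is closed and convex.*

*Proof.* Choose $y\in\mathbb K$ with $\langle\mathcal G(x),y-x\rangle<0$. By continuity, $z=x+s(y-x)$ satisfies $\langle\mathcal G(z),y-x\rangle<0$ for some small $s\in(0,1)$. Since $x-z=-s(y-x)$ and $y-z=(1-s)(y-x)$, this gives (2.2).

By (B2), every point of $\Omega$ lies in all the closed convex sets $\{p\in\mathbb K:\langle\mathcal G(z),p-z\rangle\le0\}$, $z\in\mathbb K$. By (2.2), no other point does. Hence $\Omega$ is their intersection. $\square$

## 3. Strong convergence of the viscosity method

Let $\mathrm g:\mathbb E\to\mathbb E$ be a contraction with constant $\xi\in[0,1)$.

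**Algorithm A** ([9]).

**Step 0:** Fix $u_0\in\mathbb K$, $\mu\in(0,1)$, $\rho_0>0$, and $\{\phi_n\}\subset(0,1)$ with $\phi_n\to0$ and $\sum_n\phi_n=\infty$. For $n=0,1,\dots$, perform Steps 1–4.

**Step 1:** $v_n=P_{\mathbb K}[u_n-\rho_n\mathcal G(u_n)]$.

**Step 2:** $t_n=v_n+\rho_n[\mathcal G(u_n)-\mathcal G(v_n)]$.

**Step 3:** $u_{n+1}=\phi_n\mathrm g(u_n)+(1-\phi_n)t_n$.

**Step 4:**
$$\rho_{n+1}=\begin{cases}\min\left\{\rho_n,\dfrac{\mu\|u_n-v_n\|}{\|\mathcal G(u_n)-\mathcal G(v_n)\|}\right\}&\text{if }\mathcal G(u_n)\ne\mathcal G(v_n),\\[2mm] \rho_n&\text{otherwise.}\end{cases}\tag{3.1}$$

In [9] the iteration stops if $u_n=v_n$, in which case $u_n\in\Omega$ by (2.1). We let it continue, so every infinite run of the algorithm in [9] is covered. Put

$$r_n=\|u_n-v_n\|,\qquad\theta_n=\mu\rho_n/\rho_{n+1}.$$

**Lemma 3.1.** *The sequence $\{\rho_n\}$ has a positive limit, $\theta_n\to\mu$, and $\|t_n-v_n\|\le\theta_nr_n$.*

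*Proof.* By (B3), the quotient in (3.1) is at least $\mu/L$. Thus $\{\rho_n\}$ is nonincreasing and bounded below by $\min\{\rho_0,\mu/L\}$, which gives the first two assertions. By (3.1), $\rho_{n+1}\|\mathcal G(u_n)-\mathcal G(v_n)\|\le\mu r_n$. Multiplying by $\rho_n/\rho_{n+1}$ gives the third. $\square$

**Lemma 3.2.** *For all $y\in\mathbb K$ and $p\in\Omega$,*

$$\langle u_n-t_n,y-v_n\rangle\le\rho_n\langle\mathcal G(v_n),y-v_n\rangle,\tag{3.2}$$

$$\|t_n-p\|^2\le\|u_n-p\|^2-(1-\theta_n^2)r_n^2.\tag{3.3}$$

*Proof.* Since $u_n-\rho_n\mathcal G(u_n)-v_n=u_n-t_n-\rho_n\mathcal G(v_n)$, inequality (3.2) is (2.1) for the projection in Step 1. For $y=p$, its right side is nonpositive by (B2). Expanding both squares about $v_n$, we therefore get

$$\|t_n-p\|^2-\|u_n-p\|^2=\|t_n-v_n\|^2-r_n^2+2\langle u_n-t_n,p-v_n\rangle\le(\theta_n^2-1)r_n^2.\qquad\square$$

**Lemma 3.3.** *If $r_n\to0$ and $v_n\rightharpoonup x$ along an infinite set $J$ of indices, then $x\in\Omega$.*

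*Proof.* Since $\mathbb K$ is weakly closed, $x\in\mathbb K$. Suppose that $x\notin\Omega$, and take $y,z$ as in (2.2). For large $n\in J$ we have $\langle\mathcal G(z),v_n-z\rangle>0$, and so $\langle\mathcal G(v_n),v_n-z\rangle\ge0$ by (B2). With (3.2), this gives

$$\rho_n^{-1}\langle u_n-t_n,y-v_n\rangle\le\langle\mathcal G(v_n),y-v_n\rangle\le\langle\mathcal G(v_n),y-z\rangle.$$

Along $J$, the left side tends to $0$ by Lemma 3.1, because $\|u_n-t_n\|\le(1+\theta_n)r_n$ and $v_n$ is bounded. By (B4), the right side tends to $\langle\mathcal G(x),y-z\rangle<0$. This is a contradiction. $\square$

**Theorem 3.4.** *Under* (B1)–(B4), *the sequences $\{u_n\}$, $\{v_n\}$ and $\{t_n\}$ of Algorithm A converge strongly to the unique point $u^*\in\Omega$ with $u^*=P_\Omega(\mathrm g(u^*))$.*

*Proof.* By (B1) and Lemma 2.1, $P_\Omega\circ\mathrm g$ is a well-defined contraction, so it has a unique fixed point $u^*$. Put

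$$d_n=\|u_n-u^*\|,\qquad h=\mathrm g(u^*)-u^*,\qquad w_n=\phi_n[\mathrm g(u_n)-\mathrm g(u^*)]+(1-\phi_n)(t_n-u^*).$$

Fix $c>0$ with $2c\le1-\xi^2$ and $c<1-\mu^2$. By Lemma 3.1, $(1-\phi_n)(1-\theta_n^2)\ge c$ for all large $n$, and we consider only such $n$. Convexity of $\|\cdot\|^2$ and (3.3) give

$$\|w_n\|^2\le\phi_n\xi^2d_n^2+(1-\phi_n)\big[d_n^2-(1-\theta_n^2)r_n^2\big]\le(1-2c\phi_n)d_n^2-cr_n^2.\tag{3.4}$$

Since $u_{n+1}-u^*=w_n+\phi_nh$, it follows that

$$d_{n+1}^2\le(1-c\phi_n)d_n^2+\phi_n\delta_n,\qquad \delta_n:=2\langle h,w_n\rangle+\phi_n\|h\|^2-cd_n^2-\frac{cr_n^2}{\phi_n}.\tag{3.5}$$

Let $\epsilon>0$. We claim that $\delta_n\le c\epsilon$ for all large $n$. Suppose instead that $\delta_n>c\epsilon$ on an infinite set $J$. As $\|w_n\|\le d_n$ by (3.4), we have

$$cd_n^2+\frac{cr_n^2}{\phi_n}\le2\|h\|d_n+\|h\|^2,\quad\forall\,n\in J.$$

This quadratic inequality bounds $d_n$ on $J$. It then bounds $r_n^2/\phi_n$ as well, so $r_n\to0$ along $J$. In particular, $v_n$ is bounded on $J$, and after shrinking $J$ we may assume that $v_n\rightharpoonup x$. By Lemma 3.3, $x\in\Omega$. Along $J$, Lemma 3.1 gives $t_n\rightharpoonup x$, while $\phi_n\|\mathrm g(u_n)-\mathrm g(u^*)\|\le\phi_nd_n\to0$. Hence $w_n\rightharpoonup x-u^*$, and

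$$c\epsilon\le\limsup_{n\in J}\delta_n\le2\langle \mathrm g(u^*)-u^*,\,x-u^*\rangle\le0,$$

where the last inequality is (2.1) for $P_\Omega$. This contradiction proves the claim.

By the claim and (3.5), there is $N$ such that $d_{n+1}^2-\epsilon\le(1-c\phi_n)(d_n^2-\epsilon)$ for $n\ge N$. Since $0<c\phi_n<1$ and $\sum_n\phi_n=\infty$,

$$d_{n+1}^2-\epsilon\le(d_N^2-\epsilon)\prod_{k=N}^n(1-c\phi_k)\longrightarrow0.$$

As $\epsilon$ was arbitrary, $d_n\to0$. Finally, $cr_n^2\le d_n^2$ by (3.4), and $\|t_n-v_n\|\le\theta_nr_n$. Thus $v_n$ and $t_n$ also converge to $u^*$. $\square$

## 4. An illustration

The iteration is that of [9], where numerical experiments can be found. The following example shows that our hypotheses are strictly weaker than the conditions stated there.

**Example 4.1.** Let $\mathbb E=\ell^2$, with standard basis $\{e_i\}$, and let

$$\mathbb K=\{x\in\ell^2:0\le x_1\le1\},\qquad\mathcal G(x)=(2-x_1)e_1.$$

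The operator is continuous and affine, so (B3) and (B4) hold. On $\mathbb K$ we have $2-x_1>0$. Hence both inequalities in (B2) say that $y_1\ge x_1$, and $\Omega=\{x:x_1=0\}$. However, $\mathcal G$ is not pseudomonotone on $\mathbb E$: for $x=2e_1$ and $y=3e_1$,

$$\langle\mathcal G(x),y-x\rangle=0,\qquad\langle\mathcal G(y),y-x\rangle=-1.$$

Theorem 3.4 still applies. For $\mathrm g(x)=(x+a)/2$ with $a\in\ell^2$, it shows that the iterates converge in norm to $a-a_1e_1$.
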